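\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bal}{\boldsymbol{\alpha}}
\newcommand{\bxi}{\boldsymbol{\xi}}
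\newcommand{\bfN}{\boldsymbol{f}_N}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diam}{diam}

\title{A short coupling proof of quantitative propagation of chaos for
non-exchangeable mean field Markov decision processes with common noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the propagation of chaos theorem of Mekkaoui and Pham
for mean field Markov decision processes with heterogeneous agents, common noise
and discount factor $\beta$. States and actions lie in compact spaces, and the
limiting coefficients are Lipschitz in the label, the state and the measure. The
$N$-agent coefficients approximate them, with a transition that is Lipschitz in
the measure. Each system copies the actions of the other along an optimal
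coupling, and one linear recursion gives both inequalities between the value
functions. The proof uses no Bellman equation, no regularity of a value function
and no continuity in the action. It gives the announced rate, with the exponent
computed from the Lipschitz constant $L_F$ of the dynamics, whenever
$2\beta L_F\ne1$. If $2\beta L_F=1$ it gives an extra logarithm, and we show that
the estimate without it is false.

The same coupling yields the Bellman equation. Under a randomization hypothesis,
we also recover the equality of the strong, weak and lifted values and construct
nearly optimal feedback policies. These can be taken optimal if the coefficients
are continuous in the action.
\end{abstract}

\section{Introduction}

Mean field control replaces a large cooperative population by the law of its
members. When the agents are not interchangeable, each carries a label $u\in[0,1]$
and one follows the joint law of label and state, as in \cite{LS}. Mekkaoui and
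Pham \cite{MeP} develop this model in discrete time with common noise, under the
name conditional non-exchangeable mean field Markov decision process (CNEMF-MDP).
They identify its strong and weak values with the value $\hat V$ of a problem on
probability measures, and compare $\hat V$ with the value $V_N$ of the $N$-agent
problem through the estimate
\begin{equation}\label{eq:intro}
\big|V_N(\bx)-\hat V(\mu_N^\lambda[\bx])\big|
\le C\big(M_N^\gamma+\epsilon_N^f+(\epsilon_N^F)^\gamma\big).
\end{equation}
Here $M_N$ is the Wasserstein error of $N$ i.i.d.\ samples, and $\epsilon_N^f$,
$\epsilon_N^F$ measure the distance between the coefficients of the two models.
The difficulty is that an agent's action may depend on the noises of all the
agents, so the agents need not be close to independent.

The proof in \cite{MeP} follows Motte and Pham \cite{MoP22,MoP23}, who treated
identical agents. It needs a Bellman equation and a verification theorem for each
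of the two problems, and the H\"older continuity of $\hat V$. It then compares the
two Bellman operators by matching an auxiliary sample to the agents with a
measurable optimal permutation. Lauri\`ere and Talbi \cite{LT} recently gave a
short comparison of Bellman operators for identical agents in $\mathbb R^d$ over a
finite horizon. It uses both dynamic programming principles and assumes that the
limiting value functions are Lipschitz. In continuous time, Munoz \cite{Mu}
avoids the dynamic programming equation of the limit. From each realization of a
particle control he builds a mean field competitor, the \emph{shadow flow}, which
is repeatedly recoupled to the particles by optimal transport. He handles additive
common noise by freezing the idiosyncratic noises.

\paragraph{Our work and contributions.}
We prove \eqref{eq:intro} by running the two systems side by side, under the
Lipschitz and approximation hypotheses of Section~\ref{sec:model} and with the two
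corrections given below. One system leads. At each date the two populations are
coupled optimally, and every follower takes the action of its partner. Whichever
system leads, the expected distance $r_t$ between the populations satisfies
\[
r_{t+1}\le\Lambda r_t+C(M_N+\epsilon_N^F),
\]
where $\Lambda=2L_F$ as soon as $2L_F>1$. Summing over $t$ gives the theorem.

\begin{itemize}
\item None of the ingredients of the proof in \cite{MeP} listed above is needed.
The argument consists of three short lemmas and this recursion. Its outside inputs
are textbook facts on measurable selection, disintegration and Kantorovich duality.
Since partners take the same action, no regularity in the action is used.

\item The printed statement needs two corrections. The exponent $\gamma$ must be
computed from $L_F$, as in \cite{MoP23}, and not from the Lipschitz constant $L_f$
of the reward. When $2\beta L_F=1$, a logarithm must be added.
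Appendix~\ref{app:ex} shows that \eqref{eq:intro} is false without either
correction.

\item The first lemma also gives a short proof of the equivalence and Bellman
theorem of \cite{MeP}, under its randomization hypothesis. For the existence of an
exactly optimal policy we assume continuity in the action, without which that
assertion can fail.
\end{itemize}

Several ideas are borrowed. When the $N$ agents lead, our construction is a
discrete time version of the shadow flow of \cite{Mu}, including the freezing of
the noise. Moving a state-action law onto a prescribed marginal is the coupling
projection of \cite{MoP22}, where a recursion with factor $2L_F$ is also used for
agents who share one decentralized policy. Wasserstein bounds for independent
samples with different laws in $\mathbb R^d$ appear in \cite{BW,LT}. Our
Lemma~\ref{lem:sample} compares such samples directly with $M_N$, by a variant of
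Le Cam's Poissonization argument (see \cite[Section~3.5]{VW}). What we add is that
one construction serves both directions, and that a weight on the label keeps the
growth factor at $2L_F$.

\paragraph{Outline of the paper.}
Section~\ref{sec:model} describes the control problems, Section~\ref{sec:main}
states the results and Section~\ref{sec:proofs} proves them. The proof of
propagation of chaos is in Sections~\ref{sec:copy} and~\ref{sec:chaos}, and does
not use Section~\ref{sec:bellman}. Appendix~\ref{app:tech} contains two elementary
estimates and Appendix~\ref{app:ex} the counterexamples.

\paragraph{Notations.}
Let $I=[0,1]$, with Lebesgue measure $\lambda$. The state space $(\Xc,d)$ and the
action space $A$ are compact metric spaces, and $\Yc=I\times\Xc$ has generic point
$y=(u,x)$. Products carry the sum of the metrics. Spaces $\Pc(\cdot)$ of
probability measures carry the $1$-Wasserstein distance $\Wc$, for which they are
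compact. Kantorovich duality states that
$\Wc(p,q)=\sup\int\varphi\,\dd(p-q)$, over $1$-Lipschitz functions $\varphi$. We
write $\Pc_\lambda(\cdot)$ for the closed subset of measures with label marginal
$\lambda$, and $\pr\nu$ for the marginal on $\Yc$ of $\nu\in\Pc(\Yc\times A)$.

For $\bx\in\Xc^N$ and $\ba\in A^N$, put
\[
\mu_N[\bx,\ba]=\frac1N\sum_{i=1}^N\delta_{(i/N,\,x^i,\,a^i)},\qquad
\mu_N^\lambda[\bx,\ba]=\sum_{i=1}^N
\mathbf 1_{[\frac{i-1}N,\frac iN)}(u)\,\dd u\;\delta_{(x^i,a^i)},
\]
and let $\mu_N[\bx]$ and $\mu_N^\lambda[\bx]$ be their marginals on $\Yc$. Finally,
\[
M_N=\sup_{p\in\Pc(\Yc\times A)}\E\,\Wc\Big(\frac1N\sum_{i=1}^N\delta_{S_i},\,p\Big),
\qquad S_1,\dots,S_N\text{ i.i.d.\ with law }p.
\]

\section{Problem formulation and assumptions}\label{sec:model}

\subsection{Assumptions on the limiting coefficients}

Fix $\beta\in(0,1)$. Every idiosyncratic noise below, $(\eps_t)$, $(\eps_t^u)$ or
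$(\eps_t^i)$, is an i.i.d.\ sequence with law $\lambda_\eps$ on a measurable space
$E$. The common noise $(\eps^0_t)$ is i.i.d.\ in a measurable space $E^0$. The
noises are indexed by $t\ge1$, and are independent of each other and of the initial
information. The transition $F:\Yc\times A\times\Pc(\Yc\times A)\times E\times
E^0\to\Xc$ is measurable. The reward $f:\Yc\times A\times\Pc(\Yc\times
A)\to\mathbb R$ is measurable and bounded.

\begin{Assumption}\label{as:lip}
For all $y=(u,x)$, $y'=(u',x')$, $a$, $\nu$, $\nu'$ and $e^0$,
\begin{align*}
\E\,d\big(F(y,a,\nu,\eps_1,e^0),F(y',a,\nu',\eps_1,e^0)\big)
&\le L_F\big(|u-u'|+d(x,x')+\Wc(\nu,\nu')\big),\\
|f(y,a,\nu)-f(y',a,\nu')|&\le L_f\big(|u-u'|+d(x,x')+\Wc(\nu,\nu')\big).
\end{align*}
\end{Assumption}

This is \cite[Assumption~2.1]{MeP}. The second line is printed there with $u$ in
place of $u'$ on the left, but is used in the form above.

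\subsection{The weak and strong formulations}

Let $G$ be a measurable space of initial information and $\xi_0:I\times G\to\Xc$ a
measurable map. A \emph{policy} is a sequence of measurable maps
$\mathrm a_t:I\times G\times E^t\times(E^0)^t\to A$, $t\ge0$. We write $\P^0$ for
conditional laws given $\eps^0$, computed by integrating out the other variables.

In the weak formulation one agent has a label $U\sim\lambda$ and information
$\Gamma$. It starts from $X_0=\xi=\xi_0(U,\Gamma)$, plays
$\alpha_t=\mathrm a_t(U,\Gamma,\eps_{1:t},\eps^0_{1:t})$, and moves by
\[
X_{t+1}=F(U,X_t,\alpha_t,\nu_t,\eps_{t+1},\eps^0_{t+1}),\qquad
\nu_t=\P^0_{(U,X_t,\alpha_t)}.
\]
The value $V_W(\xi)$ is the supremum over policies of
$\E\sum_{t\ge0}\beta^tf(U,X_t,\alpha_t,\nu_t)$.

In the strong formulation each agent $u\in I$ has information $\Gamma^u$. It starts
from $X_0^u=\xi^u=\xi_0(u,\Gamma^u)$, plays
$\alpha^u_t=\mathrm a_t(u,\Gamma^u,\eps^u_{1:t},\eps^0_{1:t})$, and moves by
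\[
X^u_{t+1}=F(u,X^u_t,\alpha^u_t,\nu_t,\eps^u_{t+1},\eps^0_{t+1}),\qquad
\nu_t=\dd v\,\P^0_{(X^v_t,\alpha^v_t)}.
\]
The value $V_S(\bxi)$, where $\bxi=(\xi^u)_u$, is the supremum over policies of
$\int_I\E\sum_{t\ge0}\beta^tf(u,X^u_t,\alpha^u_t,\nu_t)\,\dd u$.

\begin{Assumption}\label{as:rand}
The map $u\mapsto\P_{\Gamma^u}$ is measurable, and $(U,\Gamma)$ has law
$\dd u\,\P_{\Gamma^u}(\dd g)$. There is a measurable $z:I\times G\to[0,1]$ such
that, for a.e.\ $u$, the variable $Z^u=z(u,\Gamma^u)$ is uniform and independent of
$\xi^u$.
\end{Assumption}

This is \cite[Assumption~2.4]{MeP} together with the randomization hypothesis of
that paper. We have made explicit the measurability in $u$, which is needed for
controls built from $Z^u$ to be admissible. It follows that $Z=z(U,\Gamma)$ is
uniform and independent of $(U,\xi)$. Splitting binary digits in a fixed way, we
turn $Z$ and $Z^u$ into i.i.d.\ uniform sequences $(Z_t)_{t\ge0}$ and
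$(Z^u_t)_{t\ge0}$.

\subsection{The lifted problem}

For $\nu\in\Pc(\Yc\times A)$ and $e^0\in E^0$, define
\[
\hat f(\nu)=\E f(U,X,\alpha,\nu),\qquad
\Phi(\nu,e^0)=\text{law of }\big(U,F(U,X,\alpha,\nu,\eps_1,e^0)\big),
\]
where $(U,X,\alpha)\sim\nu$ is independent of $\eps_1$. Both maps are measurable, by
a monotone class argument. A \emph{flow} from $\mu\in\Pc_\lambda(\Yc)$ is a sequence
$(\nu_t)_{t\ge0}$ in $\Pc(\Yc\times A)$, with $\nu_t$ a measurable function of
$\eps^0_{1:t}$, such that
\begin{equation}\label{eq:flow}
\pr\nu_0=\mu,\qquad \pr\nu_{t+1}=\Phi(\nu_t,\eps^0_{t+1}).
\end{equation}
Labels do not move, so a flow stays in $\Pc_\lambda(\Yc\times A)$. Its gain, the
lifted value and the Bellman operator are
\begin{gather*}
J(\nu)=\E\sum_{t\ge0}\beta^t\hat f(\nu_t),\qquad
\hat V(\mu)=\sup\{J(\nu):\nu\text{ is a flow from }\mu\},\\
\Tc W(\mu)=\sup_{\pr\nu=\mu}Q_W(\nu),\qquad
Q_W(\nu)=\hat f(\nu)+\beta\,\E\,W\big(\Phi(\nu,\eps^0_1)\big).
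\end{gather*}
These are the $\hat V$ and $\Tc$ of \cite{MeP}. There the planner chooses an
arbitrary measure, which is then sent measurably to one with the required marginal,
and is left unchanged if it already has that marginal. The resulting processes are
exactly the flows.

\subsection{The $N$-agent formulation}

Let $F_N$ and $f_N$ be measurable maps of the same kind as $F$ and $f$. Let
$\bZ=(Z^i_t)_{1\le i\le N,\,t\ge0}$ be i.i.d.\ uniform variables, independent of the
noises. A \emph{control} is an $A^N$-valued process $\bal$ such that $\bal_t$ is a
measurable function of $\bZ$ and of all the noises up to time $t$. Starting from
$\bX_0=\bx$, the agents move by
\begin{equation}\label{eq:N}
X^i_{t+1}=F_N\big(\tfrac iN,X^i_t,\alpha^i_t,\mu_N[\bX_t,\bal_t],
\eps^i_{t+1},\eps^0_{t+1}\big).
\end{equation}
With $\bfN(\bx,\ba)=\frac1N\sum_if_N(\frac iN,x^i,a^i,\mu_N[\bx,\ba])$, the gain and
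the value are
\[
V_N^{\bal}(\bx)=\E\sum_{t\ge0}\beta^t\bfN(\bX_t,\bal_t),\qquad
V_N(\bx)=\sup_{\bal}V_N^{\bal}(\bx).
\]

\begin{Assumption}\label{as:N}
\begin{enumerate}
\item[(i)] For all $y$, $a$, $\nu$, $\nu'$ and $e^0$,
\[
\E\,d\big(F_N(y,a,\nu,\eps_1,e^0),F_N(y,a,\nu',\eps_1,e^0)\big)\le L_F\Wc(\nu,\nu').
\]
\item[(ii)] For all $\bx$ and $\ba$, with $\nu=\mu_N[\bx,\ba]$,
\[
\frac1N\sum_{i=1}^N\big|f(\tfrac iN,x^i,a^i,\nu)-f_N(\tfrac iN,x^i,a^i,\nu)\big|
\le\epsilon_N^f.
\]
\item[(iii)] For all $\bx$ and $\ba$, with $\nu=\mu_N^\lambda[\bx,\ba]$,
\[
\frac1N\sum_{i=1}^N\E\,d\big(F(\tfrac iN,x^i,a^i,\nu,\eps^i_1,\eps^0_1),
F_N(\tfrac iN,x^i,a^i,\nu,\eps^i_1,\eps^0_1)\big)\le\epsilon_N^F.
\]
\end{enumerate}
\end{Assumption}

Parts (ii) and (iii) are the bounds of \cite[Assumption~2.11]{MeP}. Part (i) is
weaker than \cite[Assumption~2.9]{MeP}, which asks that both $F_N$ and $f_N$ be
Lipschitz in the state, the action and the measure.

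\section{Main results}\label{sec:main}

Below, $C$ denotes constants that depend only on $\beta$, $L_F$, $L_f$ and the
diameters of $\Xc$ and $A$. Put $\gamma=1$ if $2\beta L_F\le1$, and
$\gamma=|\ln\beta|/\ln(2L_F)$ otherwise. Set $h(0)=0$ and, for $s>0$,
\[
h(s)=\begin{cases}
s^\gamma&\text{if }2\beta L_F\ne1,\\
s\big(1+\ln^+(1/s)\big)&\text{if }2\beta L_F=1.
\end{cases}
\]

\subsection{Bellman fixed point on $\Pc_\lambda(I\times\Xc)$}

\begin{Theorem}\label{thm:bellman}
Let Assumptions~\ref{as:lip} and~\ref{as:rand} hold, and let $\mu$ be the law of
$(U,\xi)$.
\begin{enumerate}
\item[(i)] $V_S(\bxi)=V_W(\xi)=\hat V(\mu)$.
\item[(ii)] $\hat V$ is the only bounded Borel fixed point of $\Tc$ on
$\Pc_\lambda(\Yc)$, and $|\hat V(\mu')-\hat V(\mu'')|\le Ch(\Wc(\mu',\mu''))$ for
all $\mu',\mu''\in\Pc_\lambda(\Yc)$.
\item[(iii)] For each $\eta>0$ there is a Borel map
$\fa:\Pc_\lambda(\Yc)\times\Yc\times[0,1]\to A$, independent of the initial
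condition, such that the controls
\[
\alpha_t=\fa\big(\P^0_{(U,X_t)},U,X_t,Z_t\big),\qquad
\alpha^u_t=\fa\big(\dd v\,\P^0_{X^v_t},u,X^u_t,Z^u_t\big)
\]
are $\eta$-optimal for $V_W(\xi)$ and $V_S(\bxi)$. One can take $\eta=0$ if, for all
$(y,\nu,e^0)$, the map $a\mapsto f(y,a,\nu)$ is continuous and the map
$a\mapsto F(y,a,\nu,\eps_1,e^0)$ is continuous in probability.
\end{enumerate}
\end{Theorem}

\subsection{Propagation of chaos for value functions}

\begin{Theorem}\label{thm:chaos}
Under Assumptions~\ref{as:lip} and~\ref{as:N}, for all $N\ge1$ and $\bx\in\Xc^N$,
\[
\big|V_N(\bx)-\hat V(\mu_N^\lambda[\bx])\big|
\le R_N:=C\big(h(M_N)+\epsilon_N^f+h(\epsilon_N^F)\big).
\]
In particular, \eqref{eq:intro} holds whenever $2\beta L_F\ne1$.
\end{Theorem}

\begin{Remark}
These are Theorems~3.1 and~3.3 of \cite{MeP}, except on three points. In
\cite{MeP}, $\gamma$ is printed with $L_f$ in place of $L_F$, no logarithm appears
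when $2\beta L_F=1$, and $\eta=0$ is asserted without continuity in the action. Each
of these three statements is disproved in Appendix~\ref{app:ex}.
\end{Remark}

\subsection{Approximate optimal policies}

The proof of Theorem~\ref{thm:chaos} also produces a control for the $N$ agents. It
is written with the maps $\bp$ and $\fb$ of Section~\ref{sec:copy}.

\begin{Corollary}\label{cor:policy}
Under Assumptions~\ref{as:lip} and~\ref{as:N}, let $\nu$ be an $\eta$-optimal flow
from $\mu_N^\lambda[\bx]$. Then the control
\begin{equation}\label{eq:policy}
\alpha^i_t=\fb\big(\bp(\mu_N[\bX_t],\nu_t),\tfrac iN,X^i_t,Z^i_t\big)
\end{equation}
satisfies $V_N^{\bal}(\bx)\ge V_N(\bx)-\eta-2R_N$.
\end{Corollary}

No regularity of the flow is required. This control observes the common noise, so it
differs from the stationary feedbacks of \cite[Theorems~3.5 and~3.6]{MeP}, which we
do not discuss.

\section{Proof of main results}\label{sec:proofs}

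\subsection{Copying actions along an optimal coupling}\label{sec:copy}

We use two standard facts.

\smallskip\noindent\emph{Selection} \cite[Proposition~7.33]{BS}. Let $P$ and $P'$ be
compact metric spaces, let $B\subset P\times P'$ be closed with nonempty sections
$B_p$, and let $c:B\to\mathbb R$ be continuous. Then there is a Borel map that
assigns to each $p\in P$ a minimizer of $c(p,\cdot)$ on $B_p$.

\smallskip\noindent\emph{Randomization.} There is a jointly Borel kernel $k$ with
$\nu(\dd y,\dd a)=(\pr\nu)(\dd y)\,k(\nu,y;\dd a)$ for all $\nu\in\Pc(\Yc\times A)$
\cite[Proposition~7.27]{BS}. Any such kernel is the law of a Borel function $\fb$ of
$(\nu,y)$ and a uniform variable \cite[Lemma~3.22]{K}. Thus
\begin{equation}\label{eq:b}
\big(Y,\fb(\nu,Y,Z)\big)\sim\nu\quad\text{if $Y\sim\pr\nu$ and $Z$ is uniform and
independent of $Y$.}
\end{equation}

Put $\Lambda=2L_F$ if $2L_F>1$, and $\Lambda=\beta^{-1/2}$ otherwise. In both cases
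$\Lambda>1$ and $\Lambda\ge2L_F$. A gap between labels persists over time, so the
sum metric would give the growth factor $1+2L_F$. To avoid this, we use on $\Yc$ the
metric
\[
\rho(y,y')=K|u-u'|+d(x,x'),\qquad K=\frac{\Lambda}{\Lambda-1},
\quad\text{so that }K+\Lambda=\Lambda K.
\]
Its Wasserstein distance satisfies $\Wc\le\Wc_\rho\le K\Wc$ and
$\Wc_\rho\le D:=K+\diam\Xc$. We also set
\[
\omega(s)=\sum_{t\ge0}\beta^t\min(1,\Lambda^ts),\qquad s\ge0.
\]
This function is subadditive, satisfies $\omega(cs)\le c\,\omega(s)$ for $c\ge1$,
and is at most $Ch$ by Lemma~\ref{lem:series}.

\begin{Lemma}\label{lem:copy}
Under Assumption~\ref{as:lip}, there is a Borel map
$\bp:\Pc(\Yc)\times\Pc(\Yc\times A)\to\Pc(\Yc\times A)$ with $\pr\bp(\mu,\nu)=\mu$
such that, with $r=\Wc_\rho(\mu,\pr\nu)$ and for every $e^0$,
\[
\big|\hat f(\bp(\mu,\nu))-\hat f(\nu)\big|\le2L_fr,\qquad
\Wc_\rho\big(\Phi(\bp(\mu,\nu),e^0),\Phi(\nu,e^0)\big)\le\Lambda r.
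\]
\end{Lemma}

\begin{proof}
Minimize $\E\rho(Y,Y')$ over the laws of triples $(Y,Y',\alpha)$ with $Y\sim\mu$ and
$(Y',\alpha)\sim\nu$. The minimum is $r$, since by \eqref{eq:b} an action can be
attached to any coupling of $\mu$ and $\pr\nu$. The constraint is closed and the cost
is continuous, so a minimizer can be selected in a Borel way. Let $\bp(\mu,\nu)$ be
the law of $(Y,\alpha)$.

Write $Y=(U,X)$, $Y'=(U',X')$ and $r'=\E|U-U'|+\E d(X,X')\le r$. The action is the
same on both sides, so $\Wc(\bp(\mu,\nu),\nu)\le r'$. Assumption~\ref{as:lip} then
gives the first bound. For the second, move $Y$ and $Y'$ with the same independent
noise $\eps_1$. The expected $\rho$-distance after the move is at most
\[
K\,\E|U-U'|+2L_Fr'\le(K+\Lambda)\,\E|U-U'|+\Lambda\,\E d(X,X')=\Lambda r.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bellman}}\label{sec:bellman}

\emph{Step 1: policies and flows.} Given a policy, define measurable maps
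$x_t(u,g,e_{1:t},e^0_{1:t})$ and $\nu_t(e^0_{1:t})$ by induction. Start from
$x_0=\xi_0$. Let $\nu_t$ be the image of
$\dd u\,\P_{\Gamma^u}(\dd g)\,\lambda_\eps^{\otimes t}(\dd e_{1:t})$ under
$(u,x_t,\mathrm a_t)$, and put
$x_{t+1}=F(u,x_t,\mathrm a_t,\nu_t,e_{t+1},e^0_{t+1})$. Evaluating $x_t$ at
$(U,\Gamma,\eps,\eps^0)$ solves the weak system, and evaluating it at
$(u,\Gamma^u,\eps^u,\eps^0)$ solves the strong one. In both, the interaction term is
$\nu_t$. By Fubini's theorem, $\nu$ is a flow from $\mu$ and both gains equal
$J(\nu)$.

Conversely, let $\nu$ be a flow from $\mu$. Define recursively
\[
\alpha_t=\fb(\nu_t,U,X_t,Z_t),\qquad
X_{t+1}=F(U,X_t,\alpha_t,\nu_t,\eps_{t+1},\eps^0_{t+1}).
\]
This is a policy. Fix the common noise. Then $(U,X_t)$ is a function of $(U,\xi)$,
$Z_{0:t-1}$ and $\eps_{1:t}$, so it is independent of $Z_t$. If it has law
$\pr\nu_t$, then $(U,X_t,\alpha_t)\sim\nu_t$ by \eqref{eq:b}, and
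$(U,X_{t+1})\sim\pr\nu_{t+1}$ by \eqref{eq:flow}. By induction, the flow of this
policy is $\nu$. This proves (i).

\smallskip\noindent\emph{Step 2: the fixed point.} For $W$ bounded and Borel on
$\Pc_\lambda(\Yc)$, let $\osc_W(r)$ be the supremum of $|W(\mu')-W(\mu'')|$ over
$\Wc_\rho(\mu',\mu'')\le r$. If $\mu'$ and $\pr\nu$ belong to $\Pc_\lambda(\Yc)$ and
$\Wc_\rho(\mu',\pr\nu)\le r$, Lemma~\ref{lem:copy} gives
\begin{equation}\label{eq:Q}
\big|Q_W(\bp(\mu',\nu))-Q_W(\nu)\big|\le2L_f\min(D,r)+\beta\osc_W(\Lambda r).
\end{equation}
Hence the right side bounds $\osc_{\Tc W}(r)$, and $\Tc$ preserves continuity. Also
$\|\Tc W-\Tc W'\|_\infty\le\beta\|W-W'\|_\infty$. So $\Tc$ has a continuous fixed
point $V^\star$, and no other bounded Borel one. Iterating the bound on the
oscillation gives $\osc_{V^\star}(r)\le2L_fD\,\omega(r)$, which is the modulus
claimed in (ii).

Write $Q=Q_{V^\star}$. For any flow $\nu$ from any $\mu\in\Pc_\lambda(\Yc)$, a
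telescoping sum gives
\begin{equation}\label{eq:tele}
V^\star(\mu)-J(\nu)=\sum_{t\ge0}\beta^t\,\E\big[V^\star(\pr\nu_t)-Q(\nu_t)\big].
\end{equation}
Every term is nonnegative, so $\hat V\le V^\star$.

\smallskip\noindent\emph{Step 3: feedback policies.} Fix $\eta>0$. Take a finite
$r$-net $(\mu^k)$ of $(\Pc_\lambda(\Yc),\Wc_\rho)$, and measures $\nu^k$ with
$\pr\nu^k=\mu^k$ and $Q(\nu^k)\ge V^\star(\mu^k)-r$. Put $\pi(\mu)=\bp(\mu,\nu^k)$,
where $k$ is the first index with $\Wc_\rho(\mu,\mu^k)\le r$. The map $\pi$ is Borel.
By \eqref{eq:Q} and the uniform continuity of $V^\star$, for $r$ small enough,
\begin{equation}\label{eq:sel}
\pr\pi(\mu)=\mu,\qquad Q(\pi(\mu))\ge V^\star(\mu)-(1-\beta)\eta
\qquad\text{for all }\mu\in\Pc_\lambda(\Yc).
\end{equation}
By \eqref{eq:tele}, the flow given by $\mu_0=\mu$, $\nu_t=\pi(\mu_t)$ and
$\mu_{t+1}=\Phi(\nu_t,\eps^0_{t+1})$ has gain at least $V^\star(\mu)-\eta$. Thus
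$\hat V=V^\star$, which proves (ii). Step~1 applied to this flow gives (iii), with
$\fa(\mu,y,z)=\fb(\pi(\mu),y,z)$.

Assume finally the continuity in $a$. Fix $e^0$ and a Lipschitz function $\varphi$ on
$\Yc$. The functions $f(y,a,\nu)$ and $\E\varphi(u,F(y,a,\nu,\eps_1,e^0))$ are
continuous in $a$, and Lipschitz in $(y,\nu)$ uniformly in $a$. They are therefore
jointly continuous on a compact space. Integrating them against $\nu$ shows that
$\hat f$ and $\Phi(\cdot,e^0)$ are continuous, and so is $Q$ by dominated
convergence. The selection theorem applied to $-Q$ now gives a Borel $\pi$ satisfying
\eqref{eq:sel} with $\eta=0$.\qed

\subsection{Proof of Theorem~\ref{thm:chaos}}\label{sec:chaos}

\subsubsection{Two preliminary lemmas}

\begin{Lemma}\label{lem:sample}
Let $S_1,\dots,S_N$ be independent, with values in $\Yc\times A$ and laws
$p_1,\dots,p_N$. Put $\hat p=\frac1N\sum_i\delta_{S_i}$ and
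$\bar p=\frac1N\sum_ip_i$. Then $\E\,\Wc(\hat p,\bar p)\le2M_N$. The same holds for
variables with values in $\Yc$.
\end{Lemma}

\begin{proof}
Draw independent uniform indices $i_1,\dots,i_N\in\{1,\dots,N\}$, independently of
$S$. If $i_k$ differs from $i_1,\dots,i_{k-1}$, put $\tilde S_k=S_{i_k}$. Otherwise
let $\tilde S_k$ be a fresh sample from $p_{i_k}$. Given the indices, the
$\tilde S_k$ are independent with laws $p_{i_k}$. So they are i.i.d.\ with law
$\bar p$, and their empirical measure $\tilde p$ satisfies
$\E\,\Wc(\tilde p,\bar p)\le M_N$.

Whatever the value of $i_k$, the first case has probability $(1-1/N)^{k-1}$.
Averaging over $k$,
\[
\E[\tilde p\mid S]=\theta\hat p+(1-\theta)\bar p,\qquad
\theta=1-(1-1/N)^N\ge\tfrac12.
\]
By Kantorovich duality,
$\theta\,\Wc(\hat p,\bar p)=\Wc(\E[\tilde p\mid S],\bar p)
\le\E[\Wc(\tilde p,\bar p)\mid S]$. Take expectations. For the last claim, identify
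$\Yc$ with a slice $\Yc\times\{a\}$.
\end{proof}

The next lemma says that one step of the $N$ agents is close to one step of the
lifted problem. Put $\delta_N=(2K+6L_F)M_N+\epsilon_N^F$.

\begin{Lemma}\label{lem:step}
Let Assumptions~\ref{as:lip} and~\ref{as:N} hold. Fix $\bx\in\Xc^N$, and let the
actions $\bal=(\alpha^i)_i$ be independent of each other and of the noises. Put
$\bar\nu=\E\,\mu_N[\bx,\bal]$, and let $\bX_1$ be the next state given by
\eqref{eq:N}. Then
\[
\big|\E\bfN(\bx,\bal)-\hat f(\bar\nu)\big|\le\epsilon_N^f+2L_fM_N,\qquad
\E\,\Wc_\rho\big(\mu_N[\bX_1],\Phi(\bar\nu,\eps^0_1)\big)\le\delta_N.
\]
\end{Lemma}

\begin{proof}
Write $y^i=(\frac iN,x^i)$, $\nu=\mu_N[\bx,\bal]$ and
$\nu^\lambda=\mu^\lambda_N[\bx,\bal]$. Lemmas~\ref{lem:sample} and~\ref{lem:grid}
give
\[
\E\,\Wc(\nu,\bar\nu)\le2M_N,\qquad\Wc(\nu,\nu^\lambda)\le2M_N.
\]
We have $\hat f(\bar\nu)=\frac1N\sum_i\E f(y^i,\alpha^i,\bar\nu)$. Replacing
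$\bar\nu$ by $\nu$ on the right costs at most $2L_fM_N$, and then replacing $f$ by
$f_N$ costs at most $\epsilon_N^f$. This is the first bound.

Let $\bar X^i=F(y^i,\alpha^i,\bar\nu,\eps^i_1,\eps^0_1)$. Given $\eps^0_1$, the pairs
$(\frac iN,\bar X^i)$ are independent, and the average of their laws is
$\Phi(\bar\nu,\eps^0_1)$. By Lemma~\ref{lem:sample},
\[
\E\,\Wc_\rho\big(\mu_N[\bar\bX],\Phi(\bar\nu,\eps^0_1)\big)\le2KM_N.
\]
To pass from $X^i_1$ to $\bar X^i$, replace $\nu$ by $\nu^\lambda$, then $F_N$ by
$F$, then $\nu^\lambda$ by $\bar\nu$. Conditionally on $\bal$, these replacements are
controlled by Assumptions~\ref{as:N}(i), \ref{as:N}(iii) and~\ref{as:lip}. Hence
\[
\E\,\Wc_\rho\big(\mu_N[\bX_1],\mu_N[\bar\bX]\big)
\le\frac1N\sum_i\E\,d(X^i_1,\bar X^i)\le2L_FM_N+\epsilon_N^F+4L_FM_N.
\]
Adding the last two displays gives the second bound.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:chaos} and Corollary~\ref{cor:policy}}

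\emph{Step 1: either system can follow the other.} Let $\mu_0=\mu_N^\lambda[\bx]$. We
describe two ways to run together the $N$ agents, with empirical measure
$m_t=\mu_N[\bX_t]$, and a sequence $(\nu_t)$ with $\pr\nu_t=\mu_t$ and
$\mu_{t+1}=\Phi(\nu_t,\eps^0_{t+1})$.

\begin{enumerate}
\item[(a)] \emph{The agents lead.} Take any control $\bal$, and define recursively
\[
\bar\nu_t=\mu_N[\bX_t,\bal_t],\qquad\nu_t=\bp(\mu_t,\bar\nu_t).
\]
Let $\Hc_t$ be generated by $\bZ$ and the noises up to time $t$. For each fixed value
of $\bZ$ and of the idiosyncratic noises, $\nu$ is a flow from $\mu_0$. These
variables are independent of $\eps^0$, so Fubini's theorem gives
\begin{equation}\label{eq:freeze}
\E\sum_{t\ge0}\beta^t\hat f(\nu_t)\le\hat V(\mu_0).
\end{equation}

\item[(b)] \emph{The mean field leads.} Take any flow $\nu$ from $\mu_0$, and define
recursively
\[
\bar\nu_t=\bp(m_t,\nu_t),\qquad
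\alpha^i_t=\fb(\bar\nu_t,\tfrac iN,X^i_t,Z^i_t).
\]
This is the control \eqref{eq:policy}. Let $\Hc_t$ be generated by the $Z^i_s$ with
$s<t$ and the noises up to time $t$.
\end{enumerate}

\noindent\emph{Step 2: one estimate for both cases.} In both cases $\bX_t$, $\nu_t$
and $\bar\nu_t$ are $\Hc_t$-measurable. Given $\Hc_t$, the actions $\alpha^i_t$ are
independent of each other and of the noises of time $t+1$, and
$\bar\nu_t=\E[\mu_N[\bX_t,\bal_t]\mid\Hc_t]$. In (a) this is because the actions are
$\Hc_t$-measurable, and in (b) it follows from \eqref{eq:b}. So Lemma~\ref{lem:step}
applies conditionally on $\Hc_t$.

Moreover, $\bar\nu_t$ and $\nu_t$ have marginals $m_t$ and $\mu_t$, and one of them
is obtained from the other by $\bp$. So Lemma~\ref{lem:copy} applies to this pair.
With $r_t=\E\,\Wc_\rho(m_t,\mu_t)$, the two lemmas give
\begin{gather}
r_{t+1}\le\E\,\Wc_\rho\big(m_{t+1},\Phi(\bar\nu_t,\eps^0_{t+1})\big)
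+\E\,\Wc_\rho\big(\Phi(\bar\nu_t,\eps^0_{t+1}),\mu_{t+1}\big)
\le\delta_N+\Lambda r_t,\label{eq:rec}\\
\big|\E\bfN(\bX_t,\bal_t)-\E\hat f(\nu_t)\big|\le\epsilon_N^f+2L_fM_N+2L_fr_t.
\label{eq:rew}
\end{gather}
By Lemma~\ref{lem:grid}, $r_0\le2KM_N\le\delta_N$. Then \eqref{eq:rec} gives
$r_t\le\delta_N(1+\Lambda+\dots+\Lambda^t)\le K\Lambda^t\delta_N$. Since $r_t\le D$
and $K\le D$, we get $r_t\le D\min(1,\Lambda^t\delta_N)$. Summing \eqref{eq:rew} with
the weights $\beta^t$,
\begin{equation}\label{eq:final}
\Big|V_N^{\bal}(\bx)-\E\sum_{t\ge0}\beta^t\hat f(\nu_t)\Big|
\le\frac{\epsilon_N^f+2L_fM_N}{1-\beta}+2L_fD\,\omega(\delta_N)\le R_N.
\end{equation}
For the last inequality we used
$\omega(\delta_N)\le C\omega(M_N)+\omega(\epsilon_N^F)$ and $\omega\le Ch$. We also
used $M_N\le C\omega(M_N)$, which holds because $M_N\le\diam(\Yc\times A)$.

\smallskip\noindent\emph{Step 3: conclusion.} In case (a), \eqref{eq:freeze} and
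\eqref{eq:final} give $V_N^{\bal}(\bx)\le\hat V(\mu_0)+R_N$ for every control. In
case (b), \eqref{eq:final} gives $V_N(\bx)\ge V_N^{\bal}(\bx)\ge J(\nu)-R_N$ for
every flow. Taking suprema proves the theorem. If the flow in (b) is $\eta$-optimal,
then $V_N^{\bal}(\bx)\ge\hat V(\mu_0)-\eta-R_N\ge V_N(\bx)-\eta-2R_N$, which is the
corollary.\qed

\appendix

\section{Some technical results}\label{app:tech}

\begin{Lemma}\label{lem:grid}
For all $\bx$ and $\ba$, we have
$\Wc(\mu_N[\bx,\ba],\mu_N^\lambda[\bx,\ba])\le\frac1{2N}\le2M_N$. The same bound
holds for the marginals on $\Yc$.
\end{Lemma}

\begin{proof}
Moving each label to the right end of its interval costs $\frac1{2N}$. Next, the
points of $I$ within distance $s$ of $N$ given points have measure at most $2Ns$. So
any measure with at most $N$ atoms is at distance at least
$\int_0^{1/(2N)}(1-2Ns)\,\dd s=\frac1{4N}$ from $\lambda$. Taking
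$p=\lambda\otimes\delta_{(x,a)}$ in the definition of $M_N$ gives $M_N\ge\frac1{4N}$.
\end{proof}

\begin{Lemma}\label{lem:series}
We have $\omega\le Ch$ on $[0,\infty)$, and $h\le C\omega$ on $[0,1]$.
\end{Lemma}

\begin{proof}
For $s\ge1$, $\omega(s)=1/(1-\beta)$ and $h(s)\ge1$. Let $0<s<1$. If $2\beta L_F<1$,
then $\beta\Lambda<1$ and $s\le\omega(s)\le s/(1-\beta\Lambda)$. Otherwise
$\Lambda=2L_F$ and $\beta=\Lambda^{-\gamma}$. Let $T$ be the integer with
$1\le\Lambda^Ts<\Lambda$. Then
\[
\omega(s)=s\sum_{t<T}(\beta\Lambda)^t+\frac{\beta^T}{1-\beta},\qquad
\beta s^\gamma\le\beta^T\le s^\gamma.
\]
If $\beta\Lambda>1$, the first term is at most $\Lambda\beta^T/(\beta\Lambda-1)$. If
$\beta\Lambda=1$, it equals $sT$, and $0\le T-\ln(1/s)/\ln\Lambda<1$.
\end{proof}

\section{Why the corrections are needed}\label{app:ex}

\paragraph{The exponent and the logarithm.}
Let $\Xc=[0,1]$, let $A$ be a single point, and take $L_f>0$ and $2\beta L_F\ge1$, so
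that $\Lambda=2L_F$. On the square, $M_N=O(N^{-1/2}\ln(1+N))$ by
\cite[Theorem~1]{FG}. So $s_N=N^{-1/4}$ exceeds $M_N$ for large $N$. Define
\[
F=\min\Big(1,\;L_Fx+L_F\!\int x'\,\nu(\dd u',\dd x',\dd a')\Big),\qquad
F_N=\min(1,F+s_N),\qquad f=f_N=L_fx.
\]
Our assumptions on the coefficients, and those of \cite{MeP}, hold with
$\epsilon_N^F=\epsilon_N^f=s_N$. Start from $\bx=0$. The limiting population stays at
$0$, so $\hat V(\mu_N^\lambda[0])=0$. The $N$ agents share one state $x_t$, with
$x_{t+1}=\min(1,\Lambda x_t+s_N)$. Hence $x_{t+1}\ge\min(1,\Lambda^ts_N)$, and by
Lemma~\ref{lem:series},
\[
V_N(0)-\hat V(\mu_N^\lambda[0])\ge\beta L_f\,\omega(s_N)\ge h(s_N)/C.
\]
With exponent $1$, the right side of \eqref{eq:intro} would be $O(s_N)$. If
$2\beta L_F=1$, the gap is at least of order $s_N\ln(1/s_N)$, so the logarithm cannot
be dropped. If $2\beta L_F>1$ and $1<2L_f<1/\beta$, the exponent
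$\min(1,|\ln\beta|/\ln(2L_f))$ printed in \cite{MeP} equals $1$. But the gap is at
least of order $s_N^\gamma$ with $\gamma<1$, so that exponent is not valid.

\paragraph{Optimal policies.}
Let $\Xc$ be a single point, $A=[0,1]$ and $f=a\,\mathbf 1_{\{a<1\}}$.
Assumption~\ref{as:lip} holds and the value is $1/(1-\beta)$. No control attains it,
because $f<1$ everywhere. So Theorem~\ref{thm:bellman}(iii) with $\eta=0$ does not
follow from Assumptions~\ref{as:lip} and~\ref{as:rand} alone.

\end{document}
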